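\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{A short convergence proof for Douglas--Rachford splitting\\
for projected solutions of quasi variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of Ramazannejad's theorem on the linear convergence of a Douglas--Rachford algorithm to the projected solution of a quasi variational inequality. A single triangle inequality for the reflection in the moving set shows that the step of the algorithm is itself a contraction. The only results used without proof are the projection theorem and Banach's fixed-point theorem. The original error estimate is recovered with a smaller rate, and convergence holds under weaker assumptions.
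\end{abstract}

\section{Introduction}
Let $\HH$ be a real Hilbert space, $C\subseteq\HH$ a nonempty closed convex set, $T:\HH\to\HH$ an operator, and $\Phi:C\rightrightarrows\HH$ a map with nonempty closed convex values. This note concerns the problem
\begin{equation}\label{QVI}
\text{find } x\in C,\ z\in\Phi(x)\quad\text{with}\quad x=P_C(z)\quad\text{and}\quad
\langle T(z),v-z\rangle\ge0\quad\forall v\in\Phi(x),
\end{equation}
where $P_C$ is the metric projection. Such an $x$ is a \emph{projected solution}. For any fixed $\xi>0$, the projection theorem, recalled in \eqref{proj}, turns \eqref{QVI} into
\begin{equation}\label{QVI2}
x=P_C(z),\qquad z=P_{\Phi(x)}(z-\xi T(z)).
\end{equation}
Two familiar problems are included:
\begin{enumerate}
\item[(i)] if all values of $\Phi$ lie in $C$, then $x=z$ and \eqref{QVI} is the usual quasi variational inequality;
\item[(ii)] if $\Phi\equiv C$, it is the variational inequality for $T$ on $C$.
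\end{enumerate}

For strongly monotone Lipschitz $T$ and slowly varying $\Phi$, the unique solvability of the usual quasi variational inequality was proved by Noor and Oettli \cite{NO}, and under a weaker condition by Nesterov and Scrimali \cite{NS}. Adly and Le \cite{AL} applied Douglas--Rachford splitting to state-dependent monotone inclusions. Ramazannejad \cite[Theorem 1]{Ram} adapted their approach to \eqref{QVI} and obtained existence, uniqueness and linear convergence. That proof uses an auxiliary contraction in three variables with two weights, the theory of maximal monotone operators, and a bound quoted from Giselsson \cite{Gis}.

We keep from \cite{AL,Ram} the idea of applying Banach's theorem in a weighted product metric. We apply it to the step of the algorithm itself, which acts on pairs, as in the setting of \cite{AL} where there is no outer projection. Since a projection is the midpoint of a point and its reflection, only the reflection has to be estimated. Existence, uniqueness, convergence and the error bound all come from this one estimate.

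Section 2 recalls the two classical tools. Section 3 contains the whole proof, followed by a numerical comparison of the rates. The Appendix, on which the proof does not depend, extends convergence to the full range of Nesterov and Scrimali.

\section{Preliminaries}
We use the following standard facts.
\begin{enumerate}
\item[$\bullet$] \emph{Projection theorem.} If $K\subseteq\HH$ is nonempty, closed and convex, every $y\in\HH$ has a unique nearest point $P_K(y)$ in $K$, and
\begin{equation}\label{proj}
z=P_K(y)\iff z\in K\ \text{ and }\ \langle y-z,v-z\rangle\le0\quad\forall v\in K.
\end{equation}
For $z=P_K(y)$ and $z'=P_K(y')$, adding two such inequalities gives $\|z-z'\|^2\le\langle y-y',z-z'\rangle$. Hence $P_K$ is nonexpansive (by Cauchy--Schwarz), and so is the reflection $2P_K-I$ (expand the square).
\item[$\bullet$] \emph{Banach's theorem.} A contraction of a nonempty complete metric space has exactly one fixed point, and all its orbits converge to that point.
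\end{enumerate}

\section{Main results}
We work under the assumptions of \cite{Ram}:
\begin{enumerate}
\item[(A1)] $C$ is a nonempty closed convex subset of $\HH$.
\item[(A2)] $\Phi$ has nonempty closed convex values.
\item[(A3)] For some $L\ge\mu>0$ and all $v,v'\in\HH$,
\[
\|T(v)-T(v')\|\le L\|v-v'\|,\qquad \langle T(v)-T(v'),v-v'\rangle\ge\mu\|v-v'\|^2 .
\]
\item[(A4)] For some $l>0$, all $x,x'\in C$ and all $y\in\HH$,
\[
\|P_{\Phi(x)}(y)-P_{\Phi(x')}(y)\|\le l\|x-x'\|.
\]
\end{enumerate}
Throughout,
\[
\xi:=\frac1L,\qquad \gamma:=\frac L\mu,\qquad q:=\sqrt{\frac{\gamma-1}{\gamma+1}}\in[0,1).
\]
The first proposition is known; the constant $q$ is due to Giselsson \cite[Theorem 6.3 and Proposition 6.4]{Gis}. We include a direct proof.

\begin{proposition}\label{prop:R}
The map $I+\xi T$ is bijective, and $R:=2(I+\xi T)^{-1}-I$ is $q$-Lipschitz.
\end{proposition}

\begin{proof}
Let $a=v-v'$ and $b=\xi T(v)-\xi T(v')$. By (A3), $\|b\|^2\le\|a\|^2\le\gamma\langle a,b\rangle$, so
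\[
(\gamma-1)\|a+b\|^2-(\gamma+1)\|a-b\|^2=4\gamma\langle a,b\rangle-2\|a\|^2-2\|b\|^2\ge0 .
\]
Thus $\|a-b\|\le q\|a+b\|\le2q\|a\|$. For each $r\in\HH$, the map $v\mapsto\frac12(r+v-\xi T(v))$ is therefore a contraction, and its fixed point is the only solution of $v+\xi T(v)=r$. Since $R(v+\xi T(v))=v-\xi T(v)$, the inequality $\|a-b\|\le q\|a+b\|$ is the Lipschitz bound.
\end{proof}

To a pair $w=(x,y)\in C\times\HH$ we attach
\[
z:=P_{\Phi(x)}(y),\qquad r:=2z-y,\qquad F(w):=\big(P_C(z),R(r)\big).
\]
The equation $F(w)=w$ then reads
\begin{equation}\label{system}
z=P_{\Phi(x)}(y),\qquad y=R(2z-y),\qquad x=P_C(z).
\end{equation}
The next observation is \cite[Proposition 4]{Ram} together with its converse.

\begin{proposition}\label{prop:fix}
A point $x\in C$ is a projected solution if and only if $F(x,y)=(x,y)$ for some $y\in\HH$.
\end{proposition}

\begin{proof}
The middle equation of \eqref{system} says that $(I+\xi T)^{-1}(2z-y)=z$, that is, $y=z-\xi T(z)$. Eliminating $y$ leaves \eqref{QVI2}.
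\end{proof}

For $\beta>0$, the space $C\times\HH$ is complete in the metric
\[
d(w,w'):=\|y-y'\|+\beta\|x-x'\|.
\]
Primes indicate the objects attached to $w'=(x',y')$.

\begin{proposition}\label{prop:key}
If $\beta\ge2l$, then for all $w,w'\in C\times\HH$,
\begin{equation}\label{key}
\|z-z'\|\le d(w,w'),\qquad d(F(w),F(w'))\le q\,d(w,w')+\beta\|z-z'\|.
\end{equation}
In particular, $F$ is $(q+\beta)$-Lipschitz.
\end{proposition}

\begin{proof}
In $r=(2P_{\Phi(x)}-I)(y)$, change first $y$ and then $x$. Nonexpansiveness of the reflection and (A4) give
\begin{equation}\label{refl}
\|r-r'\|\le\|y-y'\|+2l\|x-x'\|.
\end{equation}
So both $y$ and $r$ move by at most $d(w,w')$, and hence so does their midpoint $z$. The second inequality in \eqref{key} follows because $R$ is $q$-Lipschitz and $P_C$ is nonexpansive.
\end{proof}

\subsection{Algorithmic details}
The method of \cite{Ram} is the following. By the definition of $F$, it is exactly the iteration $(x_{k+1},y_{k+1})=F(x_k,y_k)$.

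\begin{algorithm}[H]
\caption{Douglas--Rachford splitting for projected solutions \cite{Ram}}
\begin{algorithmic}
\STATE Take any $x_0\in C$ and $y_0\in\HH$, and let $\xi=1/L$.
\FOR{$k=0,1,2,\dots$}
\STATE $z_{k+1}=P_{\Phi(x_k)}(y_k)$
\STATE $y_{k+1}=2(I+\xi T)^{-1}(2z_{k+1}-y_k)-(2z_{k+1}-y_k)$
\STATE $x_{k+1}=P_C(z_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent
In \cite{Ram} the loop is left when $(x_{k+1},y_{k+1})=(x_k,y_k)$. The sequences above are constant from then on, so the test can be omitted. The parameters of \cite[(17)]{Ram} are positive numbers $\alpha,\beta$ with
\begin{equation}\label{param}
2l\le\beta\le\alpha q,\qquad \delta:=\alpha+2q<1 .
\end{equation}
Part (ii) below contains \cite[Theorem 1]{Ram}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4).
\begin{enumerate}
\item[(i)] Let $2l\le\beta<1-q$. Then \eqref{QVI} has exactly one projected solution $x^*$, the system \eqref{system} has exactly one solution $(z^*,y^*,x^*)$, and the iterates $(z_k,y_k,x_k)$ of Algorithm 1 converge strongly to it.
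\item[(ii)] Let $\alpha,\beta$ satisfy \eqref{param}. Then (i) applies, and the errors
\[
E_k:=\alpha\|z_{k+1}-z^*\|+\|y_k-y^*\|+\beta\|x_k-x^*\|
\]
satisfy $E_k\le\big((1+\alpha)q\big)^kE_0\le\delta^kE_0$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition \ref{prop:key}, $F$ is a contraction. It therefore has a unique fixed point $(x^*,y^*)$, and $d_k:=d((x_k,y_k),(x^*,y^*))\to0$. By Proposition \ref{prop:fix}, $x^*$ is the unique projected solution. With $z^*=P_{\Phi(x^*)}(y^*)$, \eqref{key} gives $\|z_{k+1}-z^*\|\le d_k\to0$.

(ii) Part (i) applies because $q+\beta\le(1+\alpha)q\le\delta<1$. The two inequalities \eqref{key} and $\beta\le\alpha q$ give, in turn,
\[
E_{k+1}\le(1+\alpha)\,d_{k+1}\le(1+\alpha)\big(q\,d_k+\beta\|z_{k+1}-z^*\|\big)\le(1+\alpha)q\,E_k .\qedhere
\]
\end{proof}

\begin{remark}
The statement of \cite[Theorem 1]{Ram} does not repeat the condition $2l\le\beta\le\alpha q$. That condition is what specifies $\beta$ there, and the proof rests on it. Some restriction on $l$ is necessary. For $\HH=C=\mathbb{R}$, $T=I$ and $\Phi(x)=\{x+1\}$, assumptions (A1)--(A4) hold with $q=0$ and $l=1$, but a projected solution would satisfy $x=x+1$.
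\end{remark}

\begin{remark}
The auxiliary map of \cite{Ram} is
\[
\rho(z,y,x)=\big(P_{\Phi(x)}(y),\ R(2P_{\Phi(x)}(y)-y),\ P_C(z)\big),
\]
in which $z$ is an independent variable. It sends $(z_{k+1},y_k,x_k)$ to $(z_{k+1},y_{k+1},x_{k+1})$, whereas $E_{k+1}$ involves $z_{k+2}$. Passing from the contractivity of $\rho$ to the estimate for $E_k$ thus needs a further argument. Working with $F$ removes this step. It also removes $\alpha$ from the convergence proof: part (i) needs only $q+2l<1$, while \eqref{param} forces $\gamma<5/3$ and $2l<q(1-2q)\le1/8$.
\end{remark}

\subsection{Numerical example}
We evaluate the two guaranteed rates on the test problem of \cite[Example 2]{Ram}.

\begin{example}
Let $Q=[0,1]^2$, $C=\{x\in Q:x^1+x^2\ge1\}$, $\Phi(x)=Q+x/64$ and $T=\mathrm{diag}(0.22,0.25)$. We have $P_{Q+c}(y)=y-(I-P_Q)(y-c)$, and $I-P_Q$ is nonexpansive, being the average of $I$ and $I-2P_Q$. So (A4) holds with $l=1/64$ (compare \cite[Lemma 3.2]{NS}). Here $q=\sqrt{3/47}>1/4$, and \eqref{param} holds with $\alpha=1/8$ and $\beta=1/32$. The rate of \cite{Ram} is then $\delta\approx0.630$, while Theorem \ref{thm:main} gives $(1+\alpha)q\approx0.284$ for the same error $E_k$.
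\end{example}

\section{Conclusions}
Once the reflected resolvent is known to be $q$-Lipschitz, the convergence theorem of \cite{Ram} reduces to the triangle inequality \eqref{refl}. The proof needs no auxiliary iteration, normal cones, subdifferentials or maximal monotonicity. It also gives a smaller rate, and it yields convergence for every condition number $\gamma$ provided that $2l<1-q$.

\section{Appendix}
This supplement is not used in the proof of Theorem \ref{thm:main}. It shows that \eqref{refl}, combined with a Euclidean metric, gives convergence whenever $l<\mu/L$. This is the condition under which \cite[Corollary 2]{NS} proves unique solvability of the usual quasi variational inequality. It cannot be relaxed: for all $0<\mu<L$, Wachsmuth \cite[Theorem 3.6]{Wac} gives a problem with $C=\HH=\mathbb{R}^2$ and $l=\mu/L$ that is not uniquely solvable.

\begin{proposition}
If (A1)--(A4) hold and $l<\mu/L$, then the conclusions of Theorem \ref{thm:main}(i) hold, and the convergence is linear.
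\end{proposition}

\begin{proof}
Given $w,w'\in C\times\HH$, put $u=z-z'$, $n=(y-z)-(y'-z')$ and $\varepsilon=l\|x-x'\|$. Then $y-y'=u+n$ and $r-r'=u-n$. Let $t>0$. By \eqref{proj}, replacing $y$ by $z+t(y-z)$ and $y'$ by $z'+t(y'-z')$ does not change $z$ or $z'$. So \eqref{refl} gives $\|u-tn\|\le\|u+tn\|+2\varepsilon$. Squaring, dividing by $4t$ and letting $t\to\infty$, we obtain
\[
-\langle u,n\rangle\le\varepsilon\|n\|,
\]
an inequality that is familiar when the sets $\Phi(x)$ are translates of one set. Fix $g$ with $\gamma<g<1/l$. Then
\begin{equation}\label{energy}
\begin{aligned}
(g-1)\|u-n\|^2+2\|u\|^2-(g+1)\|u+n\|^2&=-4g\langle u,n\rangle-2\|n\|^2\\
&\le4g\varepsilon\|n\|-2\|n\|^2\le2g^2\varepsilon^2 .
\end{aligned}
\end{equation}
Define a complete metric $D$ on $C\times\HH$ and a constant $\theta<1$ by
\[
D(w,w')^2:=(g+1)\|y-y'\|^2+2g^2l^2\|x-x'\|^2,\qquad
\theta:=\max\Big\{q^2\,\frac{g+1}{g-1},\ g^2l^2\Big\}.
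\]
By Proposition \ref{prop:R}, the nonexpansiveness of $P_C$, and \eqref{energy},
\begin{align*}
D(F(w),F(w'))^2&\le(g+1)q^2\|u-n\|^2+2g^2l^2\|u\|^2\\
&\le\theta\big((g-1)\|u-n\|^2+2\|u\|^2\big)\le\theta\,D(w,w')^2 .
\end{align*}
Banach's theorem and Proposition \ref{prop:fix} give existence, uniqueness and the linear convergence of $(x_k,y_k)$. That of $(z_k)$ follows from the first inequality in \eqref{key} with $\beta=2l$.
\end{proof}

\end{document}
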